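\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Ccod}{C^{\mathrm{cod}}_k}
\newcommand{\Ccol}{C^{\mathrm{col}}_T}

\begin{document}

\title{Private Information Retrieval with Side Information\\ from Coded or Colluding Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies Private Information Retrieval (PIR) of one of $K$ messages from $N$ servers by a user who already holds $M\le K-2$ other messages, whose identity need not be protected. Wang, Heidarzadeh, and Sprintson showed that for replicated, non-colluding servers, one can do better than running a classical PIR scheme on $\lceil K/(M+1)\rceil$ super-messages.

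We extend their theorem from replication to every $[N,k]$ MDS storage code with $k<N$. The scheme has sub-packetization $k(N-k)$, attains their rate when $k=1$, and beats the super-message rate whenever $M+1$ does not divide $K$. We prove that it achieves capacity when $M+1$ divides $K$, and also when $N\ge 2k$ and $K\le 3(M+1)$. For fixed $N$ and $k$, the capacity is that of coded PIR with an effective number of messages exponentially close to $K/(M+1)$ as this ratio grows. For replicated servers of which any $T<N$ may collude, we determine the capacity when $M+1$ divides $K$, and we show that for fixed $N$ and $T$ it tends to $1-(T-1)/(2N)$ as $M/K\to1$.
\end{abstract}

\section{Introduction}

In Private Information Retrieval (PIR), a user downloads one of $K$ messages from $N$ servers without disclosing which one~\cite{CKGS}. Sun and Jafar~\cite{SJ17} found the largest download rate for replicated, non-colluding servers. The two standard extensions store the data with an $[N,k]$ MDS code~\cite{TGE,BU}, or let any $T$ servers collude~\cite{SJ18}. Their capacities are $\Psi(k/N,K)$~\cite{BU} and $\Psi(T/N,K)$~\cite{SJ18}, where
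\[
\Psi(\lambda,\gamma):=\frac{1-\lambda}{1-\lambda^{\gamma}}.
\]

This paper treats both extensions for a user who holds $M$ messages as side information. If the side information must also be hidden, the capacity under collusion is $\Psi(T/N,K-M)$~\cite{CWJ}. We require privacy of the demand only. For this requirement, Kadhe \emph{et al.}~\cite{KGHES} proved that the single-server capacity is $1/\lceil K/(M+1)\rceil$. Their scheme sums the messages in groups, and applying classical PIR to these \emph{super-messages} gives a multi-server scheme. Li and Gastpar~\cite{LG} claimed that its rate is optimal.

The closest work to ours is that of Wang, Heidarzadeh, and Sprintson~\cite{WHS}, who refuted this claim. Building on~\cite{TSC}, they gave a scheme with sub-packetization $N-1$ whose rate is higher whenever $M+1$ does not divide $K$. Huangfu and Bai~\cite{HB} extended it to leaky privacy. Both works assume full replication and no collusion. We know of no earlier treatment of non-private side information with MDS-coded or colluding servers.

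Our contributions are the following. First, we extend the main theorem of~\cite{WHS} to every MDS code with $k<N$. Second, we prove converse bounds that hold for nonlinear schemes and any sub-packetization. They show that our scheme is optimal when $M+1$ divides $K$, and when $N\ge 2k$ and $K\le3(M+1)$. In the other cases they leave a gap that, for fixed $N$ and $k$, is exponentially small in $K/(M+1)$. Third, for replicated servers with $T<N$ colluding, we find the capacity when $M+1$ divides $K$, and its limit as $M/K\to1$ with $M\le K-2$. For $T\ge2$, this limit agrees with neither the super-message rate nor the formula of~\cite{WHS} with $N/T$ in place of $N$.

\section{Problem Setup}

We write $[i]=\{1,\dots,i\}$ and $[0:i]=\{0\}\cup[i]$, and we omit braces around singletons in set operations.

The messages $X_1,\dots,X_K$ are independent and uniform over $\F_q^L$, so each has entropy $B:=L\log_2q$. The number $L$ is the \emph{sub-packetization level}. The demand index $W$ is uniform over $[K]$. Given $W$, the side information index set $S$ is a uniform $M$-subset of $[K]\setminus W$. The indices in $J:=[K]\setminus(S\cup W)$ are the \emph{interference}. We assume throughout that $1\le M\le K-2$, since rate $1$ is trivially achievable when $J$ is empty.

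The user sends a query $Q_n$ from a finite alphabet to server $n$. The tuple $(W,S,Q_1,\dots,Q_N)$ is independent of the messages, and we call a value of it that has positive probability a \emph{realization}. The answer $A_n$ is a function of $Q_n$ and the data at server $n$. The \emph{recoverability condition} requires that in each realization, $X_W$ be a function of $A_{[N]}$ and $X_S$. We consider two settings.

\emph{Coded servers.} Let $1\le k<N$, and fix columns $h_1,\dots,h_N\in\F_q^k$ of which any $k$ are linearly independent. Each $X_i$ consists of $L/k$ \emph{stripes} $X_{i,j}$, which are row vectors in $\F_q^k$. Server $n$ stores all the symbols $X_{i,j}h_n$. The \emph{privacy condition} is $I(W;Q_n)=0$ for all $n$.

\emph{Colluding servers.} Let $1\le T<N$. Every server stores all the messages. The privacy condition is $I(W;Q_{\cT})=0$ for every $T$-subset $\cT$ of $[N]$.

The \emph{rate} is $B/\sum_nH(A_n|Q_n)$, so the download is averaged over all realizations. The \emph{capacity} $\Ccod$ is the supremum of the rate over all $L$ and all schemes for the given code. The capacity $\Ccol$ is the supremum over all $L$, $q$, and schemes. The setting of~\cite{WHS} is $k=1$, or equivalently $T=1$.

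\section{Main Results}

Let $\alpha:=K/(M+1)$ and $g:=\lceil\alpha\rceil\ge2$. Define
\[
r_j:=\prod_{i=1}^{j}\frac{\alpha-i}{i},\qquad G(z):=\sum_{j=0}^{g-1}r_jz^j,
\]
where $r_0=1$. All coefficients of $G$ are positive. Theorem~1 of~\cite{WHS} states that for $k=1$ and $L=N-1$, the rate
\begin{equation}\label{eq:WHS}
(N-1)\bigl(N-1/G(N-1)\bigr)^{-1}
\end{equation}
is achievable.

\begin{theorem}\label{thm:1}
Let $1\le k<N$ and $b:=\min\{k,N-k\}$. For every $[N,k]$ MDS code, there is a scheme with $L=k(N-k)$ and rate
\begin{equation}\label{eq:R}
R_k:=(N-k)\left(N-k\,\frac{G(k/b-1)}{G(N/b-1)}\right)^{-1}.
\end{equation}
Moreover, $R_k=\Psi(k/N,\gamma)$ for some $\gamma$ with
\begin{equation}\label{eq:gamma}
\alpha\le\gamma\le\alpha+(g-\alpha)(1-b/N)^{g-1}.
\end{equation}
\end{theorem}

For $k=1$ we have $b=1$, so \eqref{eq:R} becomes \eqref{eq:WHS}, with the same $L$ and over every field.

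\begin{theorem}\label{thm:2}
For every $[N,k]$ MDS code with $k<N$,
\[
R_k\le\Ccod\le\Psi(k/N,\alpha).
\]
Furthermore, $\Ccod=R_k$ in each of the following cases:
\begin{itemize}
\item[(i)] $M+1$ divides $K$;
\item[(ii)] $N\ge2k$ and $K\le3(M+1)$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:3}
For $1\le T<N$,
\[
\Psi(T/N,g)\le\Ccol\le\Psi(T/N,\alpha).
\]
In particular, $\Ccol=\Psi(T/N,\alpha)$ when $M+1$ divides $K$.
\end{theorem}

For $T\ge2$, neither bound in Theorem~\ref{thm:3} is always tight, as the next result shows.

\begin{theorem}\label{thm:4}
For $1\le T<N$, we have $\Ccol\le1-\frac{T-1}{2N}$. If $K\le2(M+1)$, then also
\begin{equation}\label{eq:lim}
\frac1{\Ccol}\le\frac{2N}{2N-T+1}+\frac{2N\,6^N}{\lfloor K/(K-M-1)\rfloor}.
\end{equation}
Hence, for fixed $N$ and $T$, $\Ccol\to1-\frac{T-1}{2N}$ as $M/K\to1$ with $M\le K-2$.
\end{theorem}

\begin{remark}
Applying the scheme of~\cite{BU} to the super-messages of~\cite{KGHES} gives the rate $\Psi(\lambda,g)$, where $\lambda=k/N$. If $M+1$ does not divide $K$, then \eqref{eq:gamma} gives $\gamma<g$, so $R_k$ is strictly larger. For fixed $N$ and $k$, Theorems~\ref{thm:1} and~\ref{thm:2} also give
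\[
\Ccod=(1-\lambda)\bigl(1+(1+o(1))\lambda^{K/(M+1)}\bigr)
\]
as $\alpha\to\infty$. The super-message rate loses a factor $\lambda^{g-\alpha}$ in the second term.
\end{remark}

\begin{remark}
Let $k=T\ge2$. The coded and colluding capacities coincide when there is no side information, and also when $M+1$ divides $K$. They separate as $M/K\to1$. In that limit $G(z)=1+(\alpha-1)z\to1$, so $R_k\to1$. The expression \eqref{eq:WHS} with $N/T$ in place of $N$ also tends to $1$. The limit of $\Ccol$ is strictly smaller, and it is strictly larger than the super-message rate $N/(N+T)$. For $N=3$ and $T=2$, the limit is $5/6$ and the super-message rate is $3/5$.
\end{remark}

\begin{remark}
We do not increase the rate \eqref{eq:WHS} for $k=1$. Outside cases (i) and (ii), we do not claim that $R_k$ is exactly optimal. We also leave open the exact value of $\Ccol$ for $T\ge2$ when $M+1$ does not divide $K$.
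\end{remark}

\section{Proof of Theorem~\ref{thm:1}}

The scheme combines several known ideas. The random number of interference groups and the form of its distribution come from~\cite{WHS}. The arrangement of sums into rows and stripes, with empty rows left unanswered, is in the spirit of~\cite{TGE,ZYQT,ZTSL}. The treatment of the undersized group adapts the partition of~\cite{KGHES}. The difficulty is that a query with several rows can expose the groups. We handle this by sending different groupings of the side information to different servers.

\subsection{The Scheme}

Put $m:=N-b=\max\{k,N-k\}$, $x:=m/b=N/b-1$, and $t:=K-(g-1)(M+1)\in[M+1]$. Each message has $N-k$ stripes, and we set $X_{i,0}:=0$.

A query is an array $v\in[0:N-k]^{k\times K}$, with one column per message. Let $\mathcal C$ be the set of columns having exactly $b$ nonzero entries, all distinct. We specify an array by listing disjoint \emph{groups} of indices and assigning a member of $\mathcal C$ to each group. Every index receives the column of its group, and an index in no group receives the zero column.

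\textbf{Step 1:} The user draws uniform permutations $\phi$ of $[k]$ and $\psi$ of $[N-k]$. For $s\in[m]$, define a column $c_s$ by
\[
c_s(l)=j\quad\text{if }\phi(l)+\psi(j)\equiv s\pmod m,
\]
and $c_s(l)=0$ if there is no such $j\in[N-k]$. Since $\{k,N-k\}=\{b,m\}$, each $c_s$ is well defined and lies in $\mathcal C$. Each $c_s$ is uniform over $\mathcal C$, because permutations of rows and stripes act transitively on $\mathcal C$. Moreover, for every $l\in[k]$ and $j\in[N-k]$,
\begin{equation}\label{eq:once}
c_s(l)=j\ \text{ for exactly one }s\in[m].
\end{equation}

Independently, the user draws $I\in[0:g-1]$ with
\[
\PP(I=j)=P_j:=r_jx^j/G(x),
\]
and independent uniform columns $u_1,\dots,u_I\in\mathcal C$. The user then forms arrays $v_0,\dots,v_m$ as follows.

\subsubsection{$I\le g-2$}
Draw a uniform sequence of disjoint $(M+1)$-subsets $U_1,\dots,U_I$ of $J$. The array $v_0$ has these groups, with columns $u_1,\dots,u_I$. For $s\in[m]$, the array $v_s$ has in addition the group $S\cup W$, with column $c_s$.

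\subsubsection{$I=g-1$}
Draw a uniform ordered partition of $J$ into sets $U_1,\dots,U_{g-2}$ of size $M+1$ and a set $U_{g-1}$ of size $t$. Draw a uniform $(M+1-t)$-subset $S_1$ of $S$. The array $v_0$ has the groups $U_1,\dots,U_{g-2},U_{g-1}\cup S_1$, with columns $u_1,\dots,u_{g-1}$. The other arrays are formed in one of two ways.
\begin{itemize}
\item With probability $t/K$, each $v_s$ is $v_0$ together with the group $(S\setminus S_1)\cup W$, which gets column $c_s$.
\item Otherwise, each $v_s$ has the groups $U_1,\dots,U_{g-1}$ and $S\cup W$, with columns $u_1,\dots,u_{g-1}$ and $c_s$.
\end{itemize}

The user sends $b$ copies of $v_0$ and the arrays $v_1,\dots,v_m$ to the $N$ servers in a uniformly random order.

\textbf{Step 2:} On receiving $v$, server $n$ returns the symbol $\sum_{i\in[K]}X_{i,v(l,i)}h_n$ for each nonzero row $l$ of $v$.

\begin{lemma}\label{lem:scheme}
This scheme is private, allows recovery of $X_W$, and has rate $R_k$.
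\end{lemma}

The Appendix proves Lemma~\ref{lem:scheme}.

\subsection{The Bounds on $\gamma$}

Since $(j+1)r_{j+1}=(\alpha-1-j)r_j$, comparing coefficients gives
\[
(1+z)G'(z)=(\alpha-1)G(z)+(g-\alpha)r_{g-1}z^{g-1}.
\]
Since $\alpha\le g$, we also have
\[
\frac{r_j}{r_{g-1}}=\prod_{i=j+1}^{g-1}\frac{i}{\alpha-i}\ge\binom{g-1}{j},
\]
so $G(z)\ge r_{g-1}(1+z)^{g-1}$ for $z\ge0$. For $0\le z\le x$ we have $z/(1+z)\le1-b/N$, and therefore
\[
0\le(1+z)\frac{G'(z)}{G(z)}-(\alpha-1)\le(g-\alpha)\Bigl(1-\frac bN\Bigr)^{g-1}.
\]
Integrate against $dz/(1+z)$ over $[k/b-1,N/b-1]$. This measure has mass $\ln(N/k)$, so
\[
G(N/b-1)/G(k/b-1)=(N/k)^{\gamma-1}
\]
with $\gamma$ as in \eqref{eq:gamma}. Substitution in \eqref{eq:R} gives $R_k=\Psi(k/N,\gamma)$.

\section{Proofs of Theorems~\ref{thm:2} and~\ref{thm:3}}

The classical converses~\cite{SJ18,BU} reveal the messages one at a time and use privacy to change the demand at each step. Here the set $S$ may be correlated with the query, so privacy cannot be applied after conditioning on $S$. We instead reveal a random set of messages that is independent of the queries, and gain whenever it happens to contain $S$. This resembles the random-order argument of Paturi, Pudl\'ak, and Zane~\cite{PPZ}.

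\subsection{An Inequality Common to Both Settings}

In the coded setting, an \emph{observer} is a single server, and we put $\rho:=N/k$ and $\theta:=k$. In the colluding setting, an observer is a $T$-subset of the servers, and we put $\rho:=N/T$ and $\theta:=1$. Let $z:=\rho-1>0$.

Fix a realization, so that entropies are taken over the messages only. For an observer $o$ and $V\subseteq[K]$, define
\[
d_o(V):=1-z\theta H(A_o|X_V)/B.
\]
This function depends on the realization only through $Q_o$, and $d_o([K])=1$. It may take negative values. For $i\notin V$, let
\[
\Delta_o(i|V):=d_o(V\cup i)-d_o(V)=\frac{z\theta}{B}I(X_i;A_o,X_V).
\]
Thus $\Delta_o(i|V)$ is nonnegative and nondecreasing in $V$. Let $\bar d$ be the average of $d_o$ over all observers.

Let $O$ be a uniform observer, independent of everything else, and write $d:=d_O$ and $\Delta:=\Delta_O$. By privacy, $W$ is independent of $(O,Q_O)$, and hence of $d$. Put $\delta:=\E\,d(\emptyset)$. The next lemma is the usual induction step of~\cite{SJ18,BU}, stated for one realization.

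\begin{lemma}\label{lem:step}
In every realization and for all $V\subseteq[K]\setminus W$,
\begin{equation}\label{eq:step}
\bar d(V\cup W)-\bar d(V)\ge z\,\mathbf 1[S\subseteq V]\,\bar d(V).
\end{equation}
Moreover, the rate $R$ of the scheme satisfies
\begin{equation}\label{eq:rate}
1/R\ge\rho(1-\delta)/(\rho-1).
\end{equation}
\end{lemma}

\begin{proof}
Let $f(V)$ be the average of $\theta H(A_o|X_V)/B$ over the observers, so that $\bar d=1-zf$. For every $V$,
\[
f(V)\le\frac{H(A_{[N]}|X_V)}{B}\le\rho f(V)\le\sum_n\frac{H(A_n|X_V)}{B}.
\]
For coded servers, the first inequality holds because the contents of any $k$ servers are independent given $X_V$, and hence so are their answers. The second is subadditivity, and the third is an equality. For colluding servers, the three inequalities are monotonicity, Han's inequality~\cite{Han}, and subadditivity.

Taking the expectation of the third inequality at $V=\emptyset$ gives \eqref{eq:rate}. If $S\subseteq V$ and $W\notin V$, recoverability gives
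\[
H(A_{[N]}|X_V)=B+H(A_{[N]}|X_{V\cup W}).
\]
Hence $\rho f(V)\ge1+f(V\cup W)$, which is equivalent to $\bar d(V\cup W)\ge\rho\,\bar d(V)$. If $S\not\subseteq V$, then \eqref{eq:step} follows from $\Delta_o\ge0$.
\end{proof}

\subsection{A Bound for All Parameters}

\begin{lemma}\label{lem:ode}
Every scheme satisfies $\delta\le\rho^{-\alpha}$.
\end{lemma}

\begin{proof}
Let $V$ contain each index independently with probability $p$, independently of everything else. The polynomial $F(p):=\E\,d(V)$ satisfies $F(0)=\delta$ and $F(1)=1$. Differentiating one coordinate at a time, and using that $W$ is uniform and independent of $(d,V)$, we get
\begin{align*}
F'(p)&=K\,\E[d(V\cup W)-d(V\setminus W)],\\
\E\,d(V\setminus W)&=F(p)-pF'(p)/K.
\end{align*}
In a fixed realization, the event $S\subseteq V$ has probability $p^M$, and conditioning on it replaces the law of $V$ by that of $V\cup S$. So \eqref{eq:step} and the monotonicity of $d$ give
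\begin{align*}
F'(p)&\ge Kzp^M\,\E\,d((V\cup S)\setminus W)\\
&\ge Kzp^M\,\E\,d(V\setminus W)\\
&=zp^M\bigl(KF(p)-pF'(p)\bigr).
\end{align*}
This says that $F(p)(1+zp^{M+1})^{-\alpha}$ has a nonnegative derivative on $(0,1)$. Comparing $p=0$ with $p=1$ proves the lemma.
\end{proof}

\subsection{A Sharper Bound for $K\le3(M+1)$}

\begin{lemma}\label{lem:three}
If $\alpha\le3$, every scheme satisfies $\delta\le1/(\rho\,G(z))$.
\end{lemma}

\begin{proof}
Fix a value of $(O,Q_O)$. For an $(M+1)$-subset $U$ of $[K]$ and $i\in U$, let
\begin{align*}
\pi(i,U)&:=\PP(S=U\setminus i\mid W=i,O,Q_O),\\
\tau(U)&:=\frac1{M+1}\sum_{i\in U}\pi(i,U)\,\Delta(i|U\setminus i)\ge0.
\end{align*}
We claim that for every $V$,
\begin{equation}\label{eq:cover}
d(V)\ge d(\emptyset)+\sum_{U\subseteq V}\tau(U).
\end{equation}
Order $V$ uniformly at random, and let $V_{<i}$ be the set of predecessors of $i$. Then $d(V)-d(\emptyset)=\sum_{i\in V}\Delta(i|V_{<i})$. Since $\sum_{U\ni i}\pi(i,U)=1$ and $\Delta(i|\cdot)$ is nonnegative and nondecreasing,
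\[
\Delta(i|V_{<i})\ge\sum_{U\ni i}\pi(i,U)\Delta(i|U\setminus i)\mathbf 1[U\setminus i\subseteq V_{<i}].
\]
For $i\in U\subseteq V$, the indicator has mean $1/(M+1)$. This proves \eqref{eq:cover}.

Next, $W$ is uniform and independent of $(O,Q_O)$. Using this twice, and then \eqref{eq:step} with $V=S$, we obtain
\begin{align}
\E\sum_{U\not\ni W}\tau(U)&=\Bigl(1-\frac1\alpha\Bigr)\E\sum_U\tau(U)\nonumber\\
&=(\alpha-1)\,\E\,\Delta(W|S)\nonumber\\
&\ge(\alpha-1)z\,\E\,d(S)\ge(\alpha-1)z\delta.\label{eq:mass}
\end{align}

Given the realization and $O$, let $V_u$ be a uniform $u$-subset of $[K]\setminus W$, and put $F_u:=\E\,d(V_u)$. By privacy, $V_u$ and $V_u\cup W$ are uniform subsets of $[K]$ of their sizes, independent of $d$. For $u\le K-2$, \eqref{eq:step} and \eqref{eq:cover} therefore give
\begin{align*}
F_{u+1}-F_u&=\E\,\Delta(W|V_u)\\
&\ge z\,\E\bigl[\mathbf 1[S\subseteq V_u]\,d(\emptyset)\bigr]\\
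&\quad+z\,\E\sum_{U\not\ni W}\tau(U)\mathbf 1[S\cup U\subseteq V_u].
\end{align*}
In a fixed realization, for any $a$-subset $Z$ of $[K]\setminus W$,
\[
\sum_{u=0}^{K-2}\PP(Z\subseteq V_u)=\sum_{u=0}^{K-2}\frac{\binom ua}{\binom{K-1}a}=\frac K{a+1}-1.
\]
This equals $\alpha-1$ for $Z=S$. It is at least $(\alpha/2-1)_+$ for $Z=S\cup U$, because then $a\le\min\{2M+1,K-1\}$. Summing over $u$ and using \eqref{eq:mass} gives
\[
F_{K-1}\ge\Bigl(1+(\alpha-1)z+\frac{(\alpha-1)(\alpha-2)_+}{2}z^2\Bigr)\delta.
\]
For $1<\alpha\le3$, the right side is $G(z)\delta$. Finally, \eqref{eq:step} with $V=[K]\setminus W$ gives $\rho F_{K-1}\le1$.
\end{proof}

\subsection{Completing the Proofs}

By \eqref{eq:rate} and Lemma~\ref{lem:ode}, every scheme has rate at most $\Psi(1/\rho,\alpha)$. This is the upper bound in both theorems.

In case (i) of Theorem~\ref{thm:2}, \eqref{eq:gamma} gives $\gamma=\alpha$, so the bounds meet. In case (ii), we have $b=k$ and $R_k=(\rho-1)/(\rho-1/G(\rho-1))$. This equals the upper bound given by \eqref{eq:rate} and Lemma~\ref{lem:three}.

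The lower bound in Theorem~\ref{thm:3} combines two published results. By~\cite{KGHES}, the user can draw a partition of $[K]$ into $g$ parts that is independent of $W$ and in which the part containing $W$ lies inside $S\cup W$. By~\cite{SJ18}, for suitable $L$ and $q$ there is a scheme of rate $\Psi(T/N,g)$ for $g$ messages in which the law of any $T$ queries does not depend on the demand. The user announces the partition and runs that scheme on the $g$ part sums. The view of any $T$ servers is independent of $W$, and $X_W$ follows from its part sum and $X_S$.

\section{Proof of Theorem~\ref{thm:4}}

\subsection{The Upper Bound}

Let $D_n:=H(A_n|Q_n)/B$ and $D:=\sum_nD_n$. Fix a set $\cA$ of $T-1$ servers. In each realization, let
\[
\ell:=\min_{i\in[K]}H(A_{\cA}|X_{[K]\setminus i})/B,
\]
and let $i^*$ be the smallest minimizer. Both are functions of $Q_{\cA}$. Since $J\neq\emptyset$, every realization satisfies
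\[
\sum_nH(A_n)\ge B+H(A_{[N]}|X_{S\cup W})\ge(1+\ell)B.
\]
Hence $D\ge1+\E\,\ell$. In a realization with $W=i^*$, we also have
\[
B\le H(A_{[N]}|X_{[K]\setminus W})\le\ell B+\sum_{n\notin\cA}H(A_n).
\]
For each $n\notin\cA$, privacy shows that the event $W=i^*$ has probability $1/K$ given $Q_{\cA\cup n}$. Conditioning on it therefore changes neither the law of $Q_{\cA}$ nor that of $Q_n$. It follows that $1\le\E\,\ell+\sum_{n\notin\cA}D_n$.

The two bounds give $2\le D+\sum_{n\notin\cA}D_n$. Averaging over $\cA$ yields $1/D\le1-\frac{T-1}{2N}$.

\subsection{A Scheme for One Interference Message}

Suppose that $M=K-2$, where we now allow any $K\ge2$, and write $J=\{c\}$. We first construct a query distribution that does not depend on $W$ but fails with probability $O(1/K)$. We then replace the failures without losing privacy against $T$ servers.

Let $L:=2N-T+1$ and $q\ge4NK^2$, and regard messages as column vectors. Fix distinct $a_1,\dots,a_N\in\F_q$ and distinct $\beta_1,\dots,\beta_K\in\F_q$.

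\textbf{Step 1 (patterns):} A \emph{pattern} is a tuple $y=(y_1,\dots,y_N)$ of $2\times L$ matrices. We define two distributions on patterns. All choices below are uniform and independent, with $u_n\in\F_q^{2\times1}$ and $v_n\in\F_q^{1\times L}$.
\begin{itemize}
\item Under $\nu$, set $y_n=u_nv(a_n)$, where $v$ is a polynomial with $T-1$ coefficients in $\F_q^{1\times L}$, of degree at most $T-2$. For $T=1$, it is zero.
\item Under $\mu$, choose a $(T-1)$-subset $\cA_0$ of $[N]$. Set $y_n=u_nv_n$ for $n\in\cA_0$, and let $y_n$ be a uniform matrix for $n\notin\cA_0$.
\end{itemize}
Any $T-1$ of the values $v(a_n)$ are independent and uniform. So, with $\Lambda:=\binom N{T-1}$, the marginals on any set $\cA$ of at most $T-1$ servers satisfy
\begin{equation}\label{eq:dom}
\nu_{\cA}\le\Lambda\,\mu_{\cA}.
\end{equation}

Call a pair of patterns $(y,y')$ \emph{good} if the vectors $y_nX+y'_nX'$, $n\in[N]$, determine $X$ for all $X,X'\in\F_q^L$. Let $\eta$ be the probability under $\mu\times\nu$ that the pair is not good. We claim that $\eta\le4N/q\le K^{-2}$.

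Fix $\cA_0$, and write $y'_n=u'_nv(a_n)$. Take as unknowns the $L$ entries of $X$ and the $T-1$ coefficients of the polynomial $v(\cdot)X'$. The system is then $2N\times2N$, and server $n$ contributes the two rows
\[
\bigl[\,y_n\ \big|\ u'_n(1,a_n,\dots,a_n^{T-2})\,\bigr].
\]
Its determinant is a polynomial of degree at most $4N$ in the random choices. To see that it is not zero, take $u_n=(1,0)^{\top}$ and $u'_n=(0,1)^{\top}$ on $\cA_0$, and $u'_n=0$ elsewhere. Let the $T-1$ vectors $v_n$ and the $2(N-T+1)$ rows of the other $y_n$ be the $L$ unit vectors. Up to row order, the matrix is then block diagonal, with an identity block and a Vandermonde block. The Schwartz--Zippel lemma proves the claim.

\textbf{Step 2 (queries):} Given patterns $Y=(Y_1,\dots,Y_K)$, the \emph{ordinary query} to server $n$ is $(Y_{i,n})_{i\in[K]}$. Its answer $\sum_iY_{i,n}X_i$ has two symbols. There is also one \emph{fallback query}, whose answer $(\sum_iX_i,\sum_i\beta_iX_i)$ has $2L$ symbols. A single fallback answer determines $X_W$ for any $(W,S)$.

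For a measure $P$ on the tuples $Y$ and $\cA\subseteq[N]$, let $P^{\cA}$ be the induced measure on query tuples when the servers in $\cA$ get ordinary queries and all others get the fallback query.

Let $\Pi_c$ be the law under which the patterns are independent, $Y_c\sim\nu$, and $Y_i\sim\mu$ for $i\ne c$. Put $\Pi:=\frac1K\sum_c\Pi_c$. For $w\neq c$, let $\Pi_{c,w}$ be the restriction of $\Pi_c$ to the event that $(Y_w,Y_c)$ is good. It has mass $1-\eta$. The part of $\Pi$ that we do not use for the demand $w$ is
\[
\Phi_w:=\Pi-\frac1K\sum_{c\ne w}\Pi_{c,w}=\frac1K\Pi_w+\Phi'_w,
\]
where $\Phi'_w\ge0$ has mass at most $\eta$. The mass of $\Phi_w$ is $\varphi:=1-\frac{K-1}K(1-\eta)\le2/K$.

For $|\cA|<T$, let $E_{\cA}:=\max_w\Phi_w^{\cA}$, taken pointwise. By \eqref{eq:dom}, $\Pi_w^{\cA}\le\Lambda(\mu^{\otimes K})^{\cA}$ for every $w$. Hence the mass of $E_{\cA}$ is at most
\begin{equation}\label{eq:E}
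\Lambda/K+K\eta\le2^N/K.
\end{equation}

\textbf{Step 3 (replacing the failures):} We use a signed combination of fallback configurations that no $T$ servers can distinguish from ordinary queries. Similar constructions appear in visual secret sharing~\cite{NS}. For $j\in[0:T]$, let
\[
\sigma_j:=(-1)^{T-j}\binom{N-j-1}{T-j},
\]
which is the coefficient of $\xi^{T-j}$ in $(1+\xi)^{-(N-T)}$. For a $T$-set $\cT$ and $\mathcal B\subseteq\cT$,
\[
\sum_{\substack{|\cA|\le T\\ \cA\cap\cT=\mathcal B}}\sigma_{|\cA|}
=\sum_{i=0}^{T-|\mathcal B|}\binom{N-T}{i}\sigma_{|\mathcal B|+i}=\mathbf 1[\mathcal B=\cT].
\]
Thus $P^{[N]}$ and $\sum_{|\cA|\le T}\sigma_{|\cA|}P^{\cA}$ have the same marginal on every $T$-set, for any $P$. Define
\[
E:=\sum_{|\cA|<T}|\sigma_{|\cA|}|E_{\cA},\qquad
Z_w:=E+\sum_{|\cA|\le T}\sigma_{|\cA|}\Phi_w^{\cA}.
\]
Since $\sigma_T=1$, all negative terms have $|\cA|<T$ and are covered by $E$. So $Z_w\ge0$. Since $T<N$, every tuple in its support contains a fallback query. Its mass is $\varphi+e$, where $e$ is the mass of $E$. From \eqref{eq:E} and $|\sigma_j|\le2^{N-j-1}$, we get $e\le6^N/(2K)$, and hence $\varphi+e\le6^N/K$.

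A user with demand $w$ and interference index $c$ draws the query tuple from
\begin{equation}\label{eq:law}
\frac1{1+e}\Bigl(\frac{K-1}{K}\,\Pi_{c,w}^{[N]}+Z_w\Bigr).
\end{equation}
This is a probability distribution, and every tuple in its support allows recovery. Given $W=w$, the index $c$ is uniform over $[K]\setminus w$. The law of the queries is therefore
\[
\bigl(\Pi^{[N]}-\Phi_w^{[N]}+Z_w\bigr)/(1+e).
\]
On any $T$ servers, it has the same marginal as $(\Pi^{[N]}+E)/(1+e)$, which does not depend on $w$. This proves privacy. By \eqref{eq:law}, the expected download is at most $2N+2NL(\varphi+e)$ symbols. Dividing by $L$ gives \eqref{eq:lim} for $M=K-2$.

\subsection{Several Interference Messages}

Let $t:=K-M-1$ and $\kappa:=\lfloor K/t\rfloor$. The assumption $K\le2(M+1)$ gives $\kappa\ge2$. Fix $\kappa$ part sizes, each at least $t$, that sum to $K$. Consider the following experiment. Draw a uniform ordered partition of $[K]$ with these sizes, independently of $W$. Draw a uniform part $c$ among those not containing $W$, and then a uniform $t$-subset $J$ of that part.

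Given $W$, the law of $J$ is invariant under all permutations fixing $W$, so it is uniform over the $t$-subsets of $[K]\setminus W$. The user can thus reproduce the experiment by drawing the partition and $c$ conditionally on the actual $(W,J)$.

The user announces the partition and runs the preceding scheme on the $\kappa$ part sums. These are independent and uniform, and the user knows all of them except those of part $c$ and of the part containing $W$. The latter sum and $X_S$ determine $X_W$. Given $W$ and the partition, $c$ is uniform over the other $\kappa-1$ parts, so the law of any $T$ queries depends on neither. The scheme is therefore private, and \eqref{eq:lim} follows.

\section{An Illustrative Example}

Take $N=3$, $k=2$, $K=3$, and $M=1$. Each message is one stripe of two bits, and the servers store the first bit, the second bit, and their sum. Here $b=t=1$, $x=2$, $G(z)=1+z/2$, and $P_0=P_1=1/2$.

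Table~\ref{tab:ex} lists the sums requested when $W=1$ and $S=\{2\}$, ignoring row positions. The three requests go to the servers in random order, and each server evaluates its sums on its own coded symbols.

\begin{table}[h]
\centering
\caption{Requests for $W=1$ and $S=\{2\}$}\label{tab:ex}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}
\hline
First & Second & Third & Prob.\\
\hline
none & $X_1+X_2$ & $X_1+X_2$ & $1/2$\\
\hline
$X_2+X_3$ & $X_1+X_2+X_3$ & $X_1,\ X_2+X_3$ & $1/6$\\
\hline
$X_2+X_3$ & $X_1+X_2+X_3$ & $X_1+X_2,\ X_3$ & $1/3$\\
\hline
\end{tabular}
\end{table}

In the last two lines, the first and third answers give two coded symbols of $X_3$, and hence all of $X_3$. The second and third answers then give two coded symbols of $X_1$.

As a check of privacy, consider the lone request $X_2+X_3$. A given server receives it with probability $\frac12\cdot\frac13=\frac16$ when $W=1$. When $W=2$, it requires $S=\{3\}$ and $I=0$, so its probability is $\frac12\cdot\frac12\cdot\frac23=\frac16$. Likewise, the pair $(X_1,X_2+X_3)$ has probability $\frac1{18}$ for every demand.

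The expected download is three bits, so the rate is $2/3$, against $3/5$ for super-messages. With a $[5,2]$ code and the same $K$ and $M$, Theorem~\ref{thm:2} gives the exact capacity $7/9$, against $5/7$ for super-messages.

\begin{thebibliography}{99}

\bibitem{CKGS} B.~Chor, E.~Kushilevitz, O.~Goldreich, and M.~Sudan, ``Private information retrieval,'' \emph{J. ACM}, vol.~45, no.~6, 1998.

\bibitem{SJ17} H.~Sun and S.~A. Jafar, ``The capacity of private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~7, 2017.

\bibitem{TGE} R.~Tajeddine, O.~W. Gnilke, and S.~El~Rouayheb, ``Private information retrieval from MDS coded data in distributed storage systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~11, 2018.

\bibitem{BU} K.~Banawan and S.~Ulukus, ``The capacity of private information retrieval from coded databases,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~3, 2018.

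\bibitem{SJ18} H.~Sun and S.~A. Jafar, ``The capacity of robust private information retrieval with colluding databases,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~4, 2018.

\bibitem{CWJ} Z.~Chen, Z.~Wang, and S.~A. Jafar, ``The capacity of $T$-private information retrieval with private side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~8, 2020.

\bibitem{KGHES} S.~Kadhe, B.~Garcia, A.~Heidarzadeh, S.~El~Rouayheb, and A.~Sprintson, ``Private information retrieval with side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~4, 2020.

\bibitem{LG} S.~Li and M.~Gastpar, ``Converse for multi-server single-message PIR with side information,'' in \emph{Proc. CISS}, 2020.

\bibitem{WHS} N.~Wang, A.~Heidarzadeh, and A.~Sprintson, ``A new approach to harnessing side information in multi-server private information retrieval,'' in \emph{Proc. IEEE ISIT}, 2024, arXiv:2401.16628.

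\bibitem{TSC} C.~Tian, H.~Sun, and J.~Chen, ``Capacity-achieving private information retrieval codes with optimal message size and upload cost,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~11, 2019.

\bibitem{HB} Y.~Huangfu and T.~Bai, ``On the leaky private information retrieval with side information,'' arXiv:2601.09960, 2026.

\bibitem{ZYQT} J.~Zhu, Q.~Yan, C.~Qi, and X.~Tang, ``A new capacity-achieving private information retrieval scheme with (almost) optimal file length for coded servers,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~15, 2020.

\bibitem{ZTSL} R.~Zhou, C.~Tian, H.~Sun, and T.~Liu, ``Capacity-achieving private information retrieval codes from MDS-coded databases with minimum message size,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~8, 2020.

\bibitem{PPZ} R.~Paturi, P.~Pudl\'ak, and F.~Zane, ``Satisfiability coding lemma,'' in \emph{Proc. IEEE FOCS}, 1997.

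\bibitem{Han} T.~S. Han, ``Nonnegative entropy measures of multivariate symmetric correlations,'' \emph{Information and Control}, vol.~36, no.~2, 1978.

\bibitem{NS} M.~Naor and A.~Shamir, ``Visual cryptography,'' in \emph{Proc. EUROCRYPT}, 1994.

\end{thebibliography}

\appendix

We prove the three claims of Lemma~\ref{lem:scheme} in turn.

\subsection{Proof of Privacy}

For $j\in[0:g-1]$, let $\mathcal D_j$ be the law of an array whose groups form a uniform sequence of $j$ disjoint $(M+1)$-subsets of $[K]$, with independent uniform columns from $\mathcal C$. Define $\mathcal D_g$ in the same way from a uniform ordered partition of $[K]$ into $g-1$ groups of size $M+1$ and a last group of size $t$.

Fix $w\in[K]$. For $j\le g-1$, column $w$ is nonzero with probability $j/\alpha$ under $\mathcal D_j$. Let $\mathcal D_j^-$ be $\mathcal D_j$ conditioned on this column being zero. For $j\ge1$, let $\mathcal D_j^+$ be $\mathcal D_j$ conditioned on it being nonzero.

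Condition on $W=w$ and $I=j$, and average over $S$. For each $s$, the columns $u_1,\dots,u_j,c_s$ are independent and uniform, and they are independent of the groups.

If $j\le g-2$, then $(U_1,\dots,U_j,S)$ is a uniform sequence of disjoint subsets of $[K]\setminus w$ with the prescribed sizes. Hence $v_0\sim\mathcal D_j^-$ and $v_s\sim\mathcal D_{j+1}^+$.

If $j=g-1$, then $(U_1,\dots,U_{g-1},S_1,S\setminus S_1)$ is a uniform ordered partition of $[K]\setminus w$ with the prescribed sizes. Hence $v_0\sim\mathcal D_{g-1}^-$. The first way of forming $v_s$ gives $\mathcal D_g$ conditioned on $w$ lying in the last group. The second gives $\mathcal D_g$ conditioned on $w$ lying in another group. Under $\mathcal D_g$, these events have probabilities $t/K$ and $1-t/K$, so $v_s\sim\mathcal D_g$.

A server receives $v_0$ with probability $b/N$. The law of its query given $W=w$ is thus
\[
\frac bN\sum_{j=0}^{g-1}P_j\mathcal D_j^-+\frac mN\sum_{j=1}^{g-1}P_{j-1}\mathcal D_j^++\frac mNP_{g-1}\mathcal D_g.
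\]
For $j\in[g-1]$, the definition of $P_j$ gives $bP_j/(mP_{j-1})=(\alpha-j)/j$. Therefore
\[
bP_j\mathcal D_j^-+mP_{j-1}\mathcal D_j^+=(bP_j+mP_{j-1})\mathcal D_j.
\]
Since also $\mathcal D_0^-=\mathcal D_0$, the law does not depend on $w$.

\subsection{Proof of Recoverability}

For $i\in J$, column $i$ is the same in all of $v_0,\dots,v_m$. Put $Z_l:=\sum_{i\in J}X_{i,v_0(l,i)}\in\F_q^k$. The user treats unanswered rows as zero and subtracts the contribution of $X_S$ from every answer. Row $l$ of server $n$ then gives $Z_lh_n$ if the server received $v_0$, and $(Z_l+X_{W,c_s(l)})h_n$ if it received $v_s$.

By \eqref{eq:once}, exactly $N-k$ servers include the demand in row $l$. The other $k$ servers determine $Z_l$ by the MDS property. After removing every $Z_l$, the user has, again by \eqref{eq:once}, one coded symbol of each stripe $X_{W,j}$ from each of the $k$ rows. These symbols come from different servers, because the nonzero entries of each $c_s$ are distinct. They therefore determine $X_{W,j}$.

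\subsection{Proof of Achievable Rate}

Call row $l$ \emph{free} if $u_1(l)=\dots=u_I(l)=0$. Each of $u_1,\dots,u_I$ appears in every query, so a row that is not free is answered by all $N$ servers. A free row is answered by exactly $N-k$ servers. A given row is free with probability
\[
\sum_{j=0}^{g-1}P_j\Bigl(1-\frac bk\Bigr)^j=\frac{G(x(1-b/k))}{G(x)}=\frac{G(k/b-1)}{G(N/b-1)}.
\]
The last equality holds because either $b=k$ or $x=k/b$. The expected number of downloaded symbols is therefore
\[
kN-k^2\,\frac{G(k/b-1)}{G(N/b-1)},
\]
for every $(W,S)$. Different rows of one query involve disjoint sets of stored symbols, so the symbols of one answer are independent and uniform. Since $L=k(N-k)$, the rate is $R_k$.

\end{document}
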